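\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spn}{span}

\title{A Two-Thirds Law for Pseudoinverse-Free\\ Greedy Block Gauss-Seidel Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pseudoinverse-free greedy block Gauss-Seidel method inspects the whole residual of the normal equation and then works on $B$ columns at once. We determine how much can be gained in this way. For a least squares problem with $n$ unit columns and $\tau=\|A\|_F^2/\sigma_{\min}^2(A)$, the best deterministic method needs
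$\min\{n,\ \tau^{1/3}((n/B)\ln(1/\varepsilon))^{2/3}\}$
iterations in the worst case, up to logarithmic factors in $n$. The upper bound is attained by a new greedy method that uses no spectral information. The lower bound holds for every deterministic choice of blocks, step sizes and momentum, with unlimited memory and arithmetic. Thus the iteration number decreases like $B^{-2/3}$, and linear speedup is impossible. We also give a randomized pseudoinverse-free method that has linear speedup until it reaches the iteration bound of the conjugate gradient method. Randomized blocks are therefore polynomially more powerful than any deterministic greedy rule.
\end{abstract}

\noindent\textbf{Key words.} greedy block Gauss-Seidel method, pseudoinverse-free, iteration complexity, lower bound, randomization, linear least squares problem

\medskip
\noindent\textbf{AMS subject classifications.} 65F10, 65F20, 65Y20

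\section{Introduction}\label{intro}

Consider the problem of minimizing $\|b-Ax\|_2$, where $A\in\R^{m\times n}$ has full column rank. When $A$ is too large to factorize, a natural choice is the Gauss-Seidel method. It picks a column $A_{(j)}$ and sets
\[
x_{k+1}=x_k+\frac{A_{(j)}^T(b-Ax_k)}{\|A_{(j)}\|_2^2}\,e_j .
\]
Leventhal and Lewis \cite{LL} proved that a random choice of columns reaches accuracy $\varepsilon$ in $O(\tau\ln(1/\varepsilon))$ iterations, where $\tau=\|A\|_F^2/\sigma_{\min}^2(A)$. The greedy randomized coordinate descent (GRCD) method of Bai and Wu \cite{BW} prefers columns that are strongly correlated with the residual, and has a bound of the same order.

In 2020, Li and Zhang \cite{LZ} proposed to update all strongly correlated columns together. Their greedy block Gauss-Seidel (GBGS) method applies the pseudoinverse of the selected block. Their pseudoinverse-free variant (PGBGS) only adds up the single-column corrections, which suits distributed computing. In their experiments, PGBGS spent about as many flops on updates as GRCD and took far fewer iterations. This suggests a \emph{linear speedup}, in which a block of $B$ columns does the work of $B$ successive steps. Their theorem does not guarantee it, because the selected columns may be nearly parallel. The question is whether a better greedy rule, perhaps with adaptive step sizes or momentum, can guarantee it.

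More is known for random blocks. Pseudoinverse-free methods have linear speedup for $B$ up to about $\|A\|_F^2/\|A\|_2^2$ \cite{Nec,RT}, and exact block solves remove this restriction \cite{DY,LR}. Sun and Ye \cite{SY} separated cyclic from randomized coordinate descent and asked whether such a gap holds for all deterministic variants. Gaps of this kind are known in other models, such as finite sums \cite{WS} and nonconvex minimization from function values \cite{PTJ}. There a query does not return the full gradient, on which greedy rules rely. The lower bounds for matrix-vector algorithms \cite{BHSW,DEM,NY} do allow the full gradient, but they do not depend on the block size.

In this paper we answer the question for the whole class of deterministic pseudoinverse-free methods. We show that the optimal worst-case iteration number with blocks of $B$ columns is
\begin{equation}\label{law}
\min\Big\{n,\ \tau^{1/3}\Big(\frac nB\ln\frac1\varepsilon\Big)^{2/3}\Big\}
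\end{equation}
up to logarithmic factors in $n$. The upper bound is attained by an orthogonalized greedy block Gauss-Seidel (OGBGS) method. For $B=n$ it is the known trace bound for conjugate gradients \cite{AL,SW}. The lower bound is our main result. It holds in exact arithmetic and for columns of exactly unit norm, so it applies to PGBGS as stated in \cite{LZ}.

We then present a randomized method in the same class that needs about $\tau^{1/3}+\sqrt{n\tau}/B$ iterations for fixed accuracy. Suppose, for example, that $\tau$ is of order $n$, and that we allow as many column updates as GRCD needs, up to logarithms. Then about $n^{1/3}$ randomized iterations suffice, whereas every deterministic method needs about $n$. The results are theoretical, and no experiments are reported.

Section \ref{sec2} fixes the notation and defines the class of methods. The OGBGS method is analyzed in section \ref{sec3}, and its optimality is proved in section \ref{sec4}. Section \ref{sec5} treats the randomized method.

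\section{Notation and preliminaries}\label{sec2}

The $j$th entry of a vector $z$ is $z^{(j)}$. For an index set $\mathcal J$, the vector $z_{\mathcal J}$ agrees with $z$ on $\mathcal J$ and is zero elsewhere, and $\R^{\mathcal J}$ is the space of vectors supported on $\mathcal J$. We write $\diag(G)$ for the diagonal of a matrix, $\Diag(z)$ for the matrix with diagonal $z$, and $\|z\|_G^2=z^TGz$. Throughout,
\[
H=A^TA,\qquad x_\star=A^\dagger b,\qquad E(x)=\|x-x_\star\|_H^2,\qquad \tau(A)=\frac{\|A\|_F^2}{\sigma_{\min}^2(A)}\ge n .
\]
The \emph{normal residual} at $x$ is $s=A^T(b-Ax)$. It is an affine function of $x$, and
\begin{equation}\label{res}
E(x)=s^TH^{-1}s\le\|s\|_2^2/\sigma_{\min}^2(A).
\end{equation}

The PGBGS method of \cite{LZ} has parameters $\theta$ and $\omega$. It sets $x_{k+1}=x_k+d_k$, where
\[
d_k=\omega\sum_{j\in\mathcal J_k}\frac{s_k^{(j)}}{\|A_{(j)}\|_2^2}e_j,\qquad
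\mathcal J_k=\Big\{j\ \Big|\ \frac{|s_k^{(j)}|^2}{\|A_{(j)}\|_2^2}\ge\theta\max_i\frac{|s_k^{(i)}|^2}{\|A_{(i)}\|_2^2}+(1-\theta)\frac{\|s_k\|_2^2}{\|A\|_F^2}\Big\}.
\]
Since $s_{k+1}=s_k-Hd_k$, each iteration uses the matrix through one combination of the selected columns. We keep this feature and drop all other restrictions.

\begin{definition}\label{model}
A \emph{pseudoinverse-free method} is given $b$, $A^Tb$, all column norms of $A$, and an upper bound $\tau$ for $\tau(A)$. In each iteration it chooses a \emph{direction} $d\in\R^n$ and receives $Ad$ and $A^TAd$. At the end it returns a vector $\hat x$. The directions and $\hat x$ may be arbitrary functions of the information received so far and, for a randomized method, of a random seed. The method has \emph{block size} $B$ if every direction has at most $B$ nonzero entries. Its number of \emph{column updates} is the total number of nonzero entries in its directions.
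\end{definition}

\begin{remark}
Such a method knows the residual and the normal residual at every point in the span of its directions. Greedy selection, exact line searches, momentum and orthogonalization are therefore free. The GBGS method is not in the class, because it uses the Gram matrix of the selected block.
\end{remark}

We need two known results. The first is the Rademacher--Menshov inequality, whose short proof we include.

\begin{lemma}\label{RM}
Let $\Pi_0,\dots,\Pi_{M-1}$ be orthogonal projectors with increasing or decreasing ranges, and let $\Lambda=\lceil\log_2M\rceil+1$. Then $\sum_j\max_t|(\Pi_tx)^{(j)}|^2\le\Lambda^2\|x\|_2^2$ for all $x$.
\end{lemma}

\begin{proof}
We may assume that the ranges increase, and put $\Pi_{-1}=0$. For a dyadic interval $\mathcal I$, let $x[\mathcal I]=\sum_{t\in\mathcal I}(\Pi_t-\Pi_{t-1})x$. Each $\Pi_tx$ is a sum of at most $\Lambda$ such vectors, so the left side is at most $\Lambda\sum_{\mathcal I}\|x[\mathcal I]\|_2^2$. By orthogonality, each of the $\Lambda$ interval lengths contributes at most $\|x\|_2^2$ to this sum.
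\end{proof}

\begin{lemma}[matrix Chernoff bound \cite{Tr}]\label{chern}
Let $X_1,\dots,X_q$ be independent positive semidefinite matrices of order $n$ with $\|X_i\|_2\le\rho$ and $\sum_i\Ex X_i=I$. Then $\sum_iX_i\succeq\frac12I$ with probability at least $1-ne^{-1/(8\rho)}$.
\end{lemma}

\section{Orthogonalized greedy block Gauss-Seidel method}\label{sec3}

The method stores an $H$-orthonormal basis $w_1,\dots,w_t$ of the span $\mathcal W$ of its directions. Its iterate $x$ minimizes $E$ over $x_0+\mathcal W$, so $s\perp\mathcal W$. One iteration with direction $d$, written $\textsc{Step}(d)$, computes
\[
\tilde d=d-\sum_{i\le t}(w_i^THd)w_i,\qquad w_{t+1}=\frac{\tilde d}{\|\tilde d\|_H},\qquad x\leftarrow x+(w_{t+1}^Ts)w_{t+1},
\]
and updates $s$. Nothing changes if $\tilde d=0$.

Put $S=H-\sum_{i\le t}Hw_iw_i^TH$. Then $0\preceq S\preceq H$, $Sd=H\tilde d$ and $\|d\|_S=\|\tilde d\|_H$. The step subtracts $Sdd^TS/\|d\|_S^2$ from $S$. Hence
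\begin{equation}\label{step}
E\ \text{decreases by}\ \frac{(d^Ts)^2}{\|d\|_S^2},\qquad \tr S\ \text{decreases by}\ \frac{\|Sd\|_2^2}{\|d\|_S^2}\ge\frac{\|d\|_S^2}{\|d\|_2^2}.
\end{equation}

Let $N=\lceil n/B\rceil$, and fix a partition $\mathcal I_1,\dots,\mathcal I_N$ of $\{1,\dots,n\}$ into sets of size at most $B$. A cycle of Algorithm \ref{alg1} has two parts. The first makes $N$ greedy steps. The second adds the shortest normal residual met in the first part to $\mathcal W$, in $N$ pieces.

\begin{algorithm}[htb]
\caption{The OGBGS method}\label{alg1}
\begin{algorithmic}
\STATE Input: $A$, $b$, block size $B$, initial estimate $x_0$
\STATE Set $x=x_0$ and $\mathcal W=\{0\}$.
\FOR{cycles $i=1,2,\dots$}
\FOR{$t=1,\dots,N$}
\STATE Record the current $s$, and stop if $s=0$.
\STATE Let $\mathcal J$ index $B$ entries of $s$ of largest modulus, and call $\textsc{Step}(s_{\mathcal J})$.
\ENDFOR
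\STATE Let $g_i$ be a shortest one of the $N$ recorded vectors.
\STATE Call $\textsc{Step}((g_i)_{\mathcal I_a})$ for $a=1,\dots,N$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Orthogonalizing varying directions is a standard device, used in flexible conjugate gradients \cite{No} and gradient pursuit \cite{BD}. Here it adds $O(nt)$ flops to the $t$th iteration and requires all directions to be stored. The second part of the cycle makes the vectors $g_i$ mutually orthogonal. The idea of deriving acceleration from orthogonal gradients is classical \cite{NY}.
\end{remark}

\begin{theorem}\label{upper}
For all integers $k,\ell\ge1$, the iterate of Algorithm \ref{alg1} after $k\ell$ cycles, that is, after $2Nk\ell$ iterations, satisfies
\[
\|x-x_\star\|_{A^TA}^2\le\Big(1+\frac{Nk^3\ell}{\tau(A)}\Big)^{-\ell}\|x_0-x_\star\|_{A^TA}^2 .
\]
\end{theorem}

\begin{proof}
We may assume that the method has not stopped. In a greedy step of cycle $i$, the direction $d=s_{\mathcal J}$ satisfies
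\[
d^Ts=\|d\|_2^2\ge\|s\|_2^2/N\ge\|g_i\|_2^2/N>0 .
\]
Thus $d\notin\mathcal W$, and $\pi=\|d\|_S^2/\|d\|_2^2$ is positive. By \eqref{step}, the step lowers $E$ by at least $\|g_i\|_2^2/(N\pi)$ and $\tr S$ by at least $\pi$. Let $\Delta_i$ and $T_i$ be the decreases of $E$ and $\tr S$ in cycle $i$. Summing over its greedy steps and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{cyc}
\Delta_iT_i\ge\frac{\|g_i\|_2^2}{N}\Big(\sum\frac1\pi\Big)\Big(\sum\pi\Big)\ge N\|g_i\|_2^2 .
\end{equation}

Now take a group of $k$ consecutive cycles, and let $\Delta=\sum\Delta_i$ and $T=\sum T_i$ over the group. At the end of cycle $i$ we have $g_i\in\mathcal W$, so all later normal residuals are orthogonal to $g_i$. Let $\bar g$ be the convex combination of the $g_i$ with weights proportional to $\|g_i\|_2^{-2}$. By orthogonality, \eqref{cyc} and H\"older's inequality,
\[
\frac1{\|\bar g\|_2^2}=\sum_i\frac1{\|g_i\|_2^2}\ge N\sum_i\frac1{\Delta_iT_i}\ge\frac{Nk^3}{\Delta T}.
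\]
The vector $\bar g$ is the normal residual at a convex combination of iterates, and this point lies in $x_0+\mathcal W$. Let $E_-$ and $E_+$ be the errors before and after the group. Then \eqref{res} gives
\[
E_+\le\frac{(E_--E_+)T}{\sigma_{\min}^2(A)Nk^3},\qquad\text{that is,}\qquad E_+\le\Big(1+\frac{\sigma_{\min}^2(A)Nk^3}{T}\Big)^{-1}E_- .
\]
The values of $T$ for $\ell$ successive groups add up to at most $\tr H=\|A\|_F^2$. For $a>0$ the function $T\mapsto\ln(1+a/T)$ is convex and decreasing, so Jensen's inequality completes the proof.
\end{proof}

\begin{remark}\label{count}
Let $\tau\ge\tau(A)$. Relative error $\varepsilon$ in the energy norm is reached with $\ell=\lceil\log_2(1/\varepsilon)\rceil$ and $k=\lceil(3\tau/(N\ell))^{1/3}\rceil$. If $N\ell\le\tau$, this takes at most $5\tau^{1/3}(N\ell)^{2/3}$ iterations. For comparison, the convergence factor proved for PGBGS in \cite{LZ} is at best $1-|\mathcal J_k|/(\sigma_{\max}^2(\widetilde A_{\mathcal J_k})\tau(A))$, where $\widetilde A_{\mathcal J_k}$ is the normalized block. This is close to the single-column factor $1-1/\tau(A)$ when the block is coherent.
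\end{remark}

\section{Optimality among deterministic pseudoinverse-free methods}\label{sec4}

We now show that no deterministic rule does substantially better. Only the total number of column updates is restricted, so the block sizes may vary freely.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $n$ be even, $\tau\ge2n$, $R\ge1$ and $R\ln^2(R+1)\le cn$. Consider a deterministic pseudoinverse-free method that makes at most $R$ iterations and at most $U$ column updates. Then there are $A\in\R^{(n+1)\times n}$ with unit columns and $\tau(A)\le\tau$, and $b$ with $x_\star\ne0$, such that
\[
\|\hat x-x_\star\|_{A^TA}\ge\frac1{2000}\exp\Big(-C\Big(1+\frac Un\Big)\sqrt{\frac R\tau}\,\ln(R+1)\Big)\|x_\star\|_{A^TA}.
\]
\end{theorem}

As in the resisting oracles of \cite{NY}, the matrix is built while the method runs. We maintain a vector $y_t$ that is orthogonal to all directions chosen so far, and we form the matrix from the differences $y_{t-1}-y_t$. The first lemma lets $y_t$ avoid sparse directions until a fixed fraction of the columns has been used. The second lemma restores the unit diagonal without changing any earlier answer.

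\begin{lemma}\label{robust}
Let $\mathcal V\subset\R^p$ be a subspace of dimension at most $p/30$. There is $z\perp\mathcal V$ with $\|z\|_2^2\le100/p$ such that
\[
\mathcal Y(\mathcal Z)=\{y\in[-1,1]^p\mid y\perp\mathcal V,\ y_{\mathcal Z}=0,\ z^Ty=1\}
\]
is nonempty for every index set $\mathcal Z$ with $|\mathcal Z|\le p/10$.
\end{lemma}

\begin{proof}
Let $h_2$ be the binary entropy function, and give zero the sign $+1$. The family of sets $\{j\mid v^{(j)}\ge0\}$, $v\in\mathcal V$, has VC dimension at most $\dim\mathcal V$. By Sauer's lemma \cite{Sa}, the vectors of $\mathcal V$ have at most $\sum_{i\le p/30}\binom pi\le2^{ph_2(1/30)}$ sign patterns. A Hamming ball of radius $p/5$ has at most $2^{ph_2(1/5)}$ points, and $h_2(1/30)+h_2(1/5)<0.94$. Hence some $\chi\in\{-1,1\}^p$ differs from each of these patterns in more than $p/5$ entries.

For $v\in\mathcal V$, more than $p/10$ of these entries lie outside $\mathcal Z$, and $|\chi^{(j)}-v^{(j)}|\ge1$ at each of them. So the $\ell_1$ distance from $\chi$ to $\mathcal V+\R^{\mathcal Z}$ is at least $p/10$. By duality, some $y\in[-1,1]^p$ is orthogonal to $\mathcal V+\R^{\mathcal Z}$ and has $\chi^Ty\ge p/10$. Scale $y$ down to obtain equality, and let $z$ be the orthogonal projection of $10\chi/p$ onto $\mathcal V^\perp$.
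\end{proof}

\begin{lemma}\label{diag}
Let $v_1,\dots,v_M\in\R^p$, $M\ge2$ and $\Lambda=\lceil\log_2M\rceil+1$. There are index sets $\emptyset=\mathcal F_0\subset\dots\subset\mathcal F_M$ of size at most $8M\Lambda^2$, with $\mathcal F_t$ determined by $v_1,\dots,v_t$, that have the following property. If $a_t\in\R^p$ is nonnegative and vanishes on $\mathcal F_{t-1}$ for $t=1,\dots,M$, then there are symmetric matrices $G_t$, each determined by $a_t$ and $v_1,\dots,v_{t-1}$, such that
\[
\diag(G_t)=a_t,\qquad G_tv_{t'}=0\quad(t'<t),\qquad\Big\|\sum_tG_t\Big\|_2\le2\Lambda^2\Big\|\sum_ta_t\Big\|_\infty .
\]
\end{lemma}

\begin{proof}
Put $\delta=1/(4\Lambda^2)\le1/16$. We grow two disjoint sets $\mathcal F'$ and $\mathcal F''$, both initially empty. At time $t$, let $\Pi'$ and $\Pi''$ be the orthogonal projectors onto
\[
\spn\{v_1,\dots,v_t\}+\R^{\mathcal F''}\qquad\text{and}\qquad\spn\{v_1,\dots,v_t\}+\R^{\mathcal F'},
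\]
respectively. If some $j\notin\mathcal F'\cup\mathcal F''$ has $\Pi'(j,j)>\delta$, add it to $\mathcal F'$. Otherwise, if some such $j$ has $\Pi''(j,j)>\delta$, add it to $\mathcal F''$. Update the projectors and repeat until neither case occurs. Denote the resulting projectors by $\Pi'_t,\Pi''_t$, and let $\mathcal F_t=\mathcal F'\cup\mathcal F''$.

The ranges only grow, so $\Pi'(j,j)>\delta$ remains true for all $j\in\mathcal F'$. Also $\Pi'(j,j)=1$ on $\mathcal F''$, and $\tr\Pi'\le M+|\mathcal F''|$. Therefore $|\mathcal F'|\le M/\delta$. The same holds for $\mathcal F''$, which gives the size bound.

Let $Q'_t=I-\Pi'_{t-1}$ and $Q''_t=I-\Pi''_{t-1}$. For a vector $\lambda_t$ that vanishes on $\mathcal F_{t-1}$, define
\[
G_t=\tfrac12\big(Q'_t\Diag(\lambda_t)Q''_t+Q''_t\Diag(\lambda_t)Q'_t\big).
\]
This matrix annihilates $v_1,\dots,v_{t-1}$. If $i\in\mathcal F_{t-1}$, then the $i$th row of $Q'_t$ or of $Q''_t$ is zero, so $G_t(i,i)=0$. For $i\notin\mathcal F_{t-1}$, the condition $G_t(i,i)=a_t^{(i)}$ reads
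\begin{equation}\label{lam}
\big(1-\Pi'_{t-1}(i,i)-\Pi''_{t-1}(i,i)\big)\lambda_t^{(i)}+\sum_j\Pi'_{t-1}(i,j)\Pi''_{t-1}(i,j)\lambda_t^{(j)}=a_t^{(i)} .
\end{equation}
For such $i$, the $i$th rows of both projectors have squared norm at most $\delta$. The matrix of this linear system thus differs from the identity by at most $3\delta$ in the $\infty$-norm, and $\lambda_t$ is uniquely determined.

Let $\beta=\|\sum_ta_t\|_\infty$ and $\alpha=\max_i\sum_t|\lambda_t^{(i)}|$, and let $i$ attain this maximum. Sum \eqref{lam} in absolute value over the $t$ with $i\notin\mathcal F_{t-1}$. With maxima taken over the same $t$, we get
\[
(1-2\delta)\alpha\le\beta+\alpha\sum_j\max_t|\Pi'_{t-1}(i,j)|\,\max_t|\Pi''_{t-1}(i,j)|\le\beta+\alpha\Lambda^2\delta .
\]
The last step uses the Cauchy--Schwarz inequality and Lemma \ref{RM}, applied to $\Pi'_{t-1}e_i$ and $\Pi''_{t-1}e_i$ for the largest such $t$. Hence $\alpha\le2\beta$. For a unit vector $x$, the same two inequalities give
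\[
\Big|\sum_tx^TG_tx\Big|\le\alpha\sum_j\max_t|(Q'_tx)^{(j)}|\,\max_t|(Q''_tx)^{(j)}|\le\alpha\Lambda^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume $U\le nR$. Put $p=n/2$ and $\mu=n/\tau\le1/2$.

\medskip\noindent\emph{Step 1: epochs and parameters.}
Let $K_0=1+\lfloor60U/n\rfloor$ and $h=\lceil R/K_0\rceil$. We group the directions into epochs as they arrive. An epoch holds at most $h$ directions. The first is arbitrary, and the others have at most $p/30$ nonzero entries in total. A direction that does not fit opens the next epoch. The output $\hat x$ is treated as one more direction and opens an epoch of its own.

At most $R/h\le K_0$ epochs are closed because they are full. An epoch closed for the other reason can be charged more than $n/60$ column updates, namely those of its directions after the first together with those of the next direction. No update is charged twice, so there are at most $K_0-1$ such epochs. Thus at most $2K_0+1\le3K_0$ epochs are used.

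For a large absolute constant $C_1$, set
\[
k_\ast=\sqrt{\frac{\tau}{C_1R\ln^2(R+1)}},\qquad k=\min\{K_0,\lfloor k_\ast\rfloor\},\qquad\ell=1+\Big\lceil\frac{3K_0}k\Big\rceil,\qquad K=k\ell .
\]
If $c$ is small, then $k\ge1$. Insert zero directions so that there are exactly $K$ epochs of exactly $h$ steps. The last $k$ epochs come after $\hat x$. Since $K\le5K_0$ and $K_0\le61R$, the number of steps is $M=hK\le310R$. With $\Lambda=\lceil\log_2M\rceil+1$, we can fix $C_1$ and then $c$ so that
\begin{equation}\label{par}
8M\Lambda^2\le p/30,\qquad 2\cdot10^7Mk^2\Lambda^2\le\tau .
\end{equation}
Put $\nu=100/\tau$ and $\gamma=256k^2\nu$. Step $t$ has weight $\gamma_t=\gamma$ if it is the first step of an epoch, and $\gamma_t=h\gamma$ otherwise.

Write the $t$th direction as $d_t=(d_t',d_t'')$ with $d'_t,d''_t\in\R^p$, and let $u_t=d_t'+d_t''$ and $v_t=d_t'-d_t''$. The vector $u_t$ has no more nonzero entries than $d_t$. Let $\mathcal F_t$ be the sets that Lemma \ref{diag} assigns to the $v_t$. By \eqref{par}, $|\mathcal F_t|\le p/30$.

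\medskip\noindent\emph{Step 2: the path.}
We construct $y_0,\dots,y_M\in[-1,1]^p$ and write $f_t=y_{t-1}-y_t$. Let $y_0$ be the vector of ones, regarded as epoch $0$, and let $z_0=y_0/p$. At the first step $t$ of epoch $i$, apply Lemma \ref{robust} to
\[
\mathcal V=\spn\{u_1,\dots,u_t,\ y_0,\dots,y_{t-1},\ z_0,\dots,z_{i-1}\},
\]
whose dimension is at most $3M\le p/30$. This gives a vector $z_i$ and sets $\mathcal Y(\cdot)$, which are kept for the whole epoch. We call the other steps of the epoch its inner steps. For each step $t$ of the epoch, let $\mathcal Z_t$ be the union of
\begin{itemize}
\item the set $\mathcal F_t$;
\item the supports of $u_{t'}$ for the inner steps $t'\le t$ of the epoch;
\item the set of $j$ for which the sum of $|f_{t'}^{(j)}|^2$ over the inner steps $t'<t$ of the epoch is at least $120$.
\end{itemize}
At the first step, $y_t$ is any point of $\mathcal Y(\mathcal Z_t)$. At an inner step, $y_t$ is the Euclidean projection of $y_{t-1}$ onto $\mathcal Y(\mathcal Z_t)$.

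We check by induction that $|\mathcal Z_t|\le p/10$, so that $y_t$ exists. The first two sets have size at most $p/30$ each. Within an epoch the closed convex sets $\mathcal Y(\mathcal Z_{t'})$ decrease, so $y_{t-1}$ lies in all of them for $t'<t$. For each inner step $t'<t$, the projection inequality gives
\[
\|f_{t'}\|_2^2\le\|y_{t'-1}-y_{t-1}\|_2^2-\|y_{t'}-y_{t-1}\|_2^2 .
\]
These terms telescope to at most $4p$, so the third set also has size at most $p/30$.

The path has three properties.
\begin{itemize}
\item[(a)] $y_t$ is orthogonal to $u_1,\dots,u_t$ and vanishes on $\mathcal F_t$. Hence $f_t$ is orthogonal to $u_1,\dots,u_{t-1}$ and vanishes on $\mathcal F_{t-1}$.
\item[(b)] The spaces $\mathcal L_i$ spanned by $z_i$ and the $y_t$ of epoch $i$ are mutually orthogonal. For $t$ in epoch $i$ we have $z_i^Ty_t=1$. Also $\frac\mu2\|z_i\|_2^2\le\nu$.
\item[(c)] $\sum_{t=1}^M|f_t^{(j)}|^2\le130K$ for every $j$.
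\end{itemize}
Properties (a) and (b) follow directly from the construction. For (c), the first step of an epoch contributes at most $4$. The inner steps contribute at most $124$ up to and including the step at which the threshold $120$ is reached. The next step sets the entry to zero and contributes at most $1$. The entry then stays zero for the rest of the epoch.

\medskip\noindent\emph{Step 3: the least squares problem.}
Apply Lemma \ref{diag} with $a_t^{(j)}=\gamma_t|f_t^{(j)}|^2$, which is allowed by (a). Define
\[
P=\frac\mu2I+\sum_{t=1}^M\gamma_tf_tf_t^T,\qquad D=\Big(1-\frac\mu2\Big)I-\sum_{t=1}^MG_t,
\]
\[
H=\begin{pmatrix}P+D&P-D\\P-D&P+D\end{pmatrix},\qquad s_0=\begin{pmatrix}y_0\\y_0\end{pmatrix}.
\]
All diagonal entries of $H$ equal one. By (c) and \eqref{par},
\[
\Big\|\sum_tG_t\Big\|_2\le2\Lambda^2\cdot130Kh\gamma=6\,656\,000\,\frac{Mk^2\Lambda^2}\tau\le\frac12 ,
\]
so $D\succeq\frac\mu2I$. For $x=(x',x'')$, $u=x'+x''$ and $v=x'-x''$, we have
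\begin{equation}\label{split}
\|x\|_H^2=\|u\|_P^2+\|v\|_D^2\ge\mu\|x\|_2^2,\qquad s_0^Tx=y_0^Tu .
\end{equation}

The product $Hd_t=(Pu_t+Dv_t,\ Pu_t-Dv_t)$ involves only the terms of $P$ and $D$ with index at most $t$, by (a) and Lemma \ref{diag}. It is therefore known at step $t$, whatever the method does later. We announce $A^Tb=s_0$ and unit column norms at the start, and we return $Hd_t$ as $A^TAd_t$.

It remains to supply $b$ and $Ad_t$. Announce any $b\in\R^{n+1}$ with $\|b\|_2^2=\|s_0\|_2^2/\mu$. By \eqref{split}, the matrix
\[
\Gamma=\begin{pmatrix}\|b\|_2^2&s_0^T\\s_0&H\end{pmatrix}
\]
is positive semidefinite for every continuation of the construction. At step $t$, the Gram matrix that $\Gamma$ prescribes for $b,Ad_1,\dots,Ad_t$ is known. We return as $Ad_t$ any vector of $\R^{n+1}$ with the prescribed inner products. At the end, factor $\Gamma=[\tilde b,\tilde A]^T[\tilde b,\tilde A]$ with $n+1$ rows. Two families with the same Gram matrix differ by an orthogonal map. So some orthogonal $O$ sends $\tilde b$ to $b$ and each $\tilde Ad_t$ to the returned vector. Let $A=O\tilde A$. This matrix has unit columns and $\tau(A)\le n/\mu=\tau$. Since the method is deterministic, its run on $(A,b)$ is the run we have constructed.

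\medskip\noindent\emph{Step 4: the solution decays slowly along the path.}
Let $u_\star=P^{-1}y_0$ and $\xi_t=y_t^Tu_\star$, and let $\hat u$ be the sum of the two halves of $\hat x$. By \eqref{split},
\begin{equation}\label{red}
\|x_\star\|_H^2=\xi_0,\qquad\|\hat x-x_\star\|_H^2\ge\frac\mu2\|\hat u-u_\star\|_2^2 .
\end{equation}
The vector $u_\star$ minimizes
\begin{equation}\label{obj}
\frac\mu2\|u\|_2^2+\sum_t\gamma_t(y_{t-1}^Tu-y_t^Tu)^2-2y_0^Tu .
\end{equation}

Put $\rho=1-1/(16k)$ and $\zeta_i=\sum_{j=1}^{K-i}\rho^jz_{i+j}$ for $0\le i<K$. Epoch $i$ ends at step $ih$. Replace the component of $u_\star$ in $\mathcal L_{i+1}\oplus\dots\oplus\mathcal L_K$ by $\xi_{ih}\zeta_i$. By (b), this leaves $y_t^Tu$ unchanged for $t\le ih$, and makes it equal to $\rho^j\xi_{ih}$ throughout epoch $i+j$. The value of \eqref{obj} cannot decrease, so
\begin{equation}\label{tail}
\sum_{t>ih}\gamma_t(\xi_{t-1}-\xi_t)^2\le\xi_{ih}^2\Big(\frac\nu{1-\rho}+\gamma(1-\rho)\Big)=32k\nu\,\xi_{ih}^2 .
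\end{equation}
The sum of $1/\gamma_t$ over one epoch is at most $2/\gamma$. For $ih\le t\le(i+k)h$, the Cauchy--Schwarz inequality and \eqref{tail} give
\[
(\xi_t-\xi_{ih})^2\le\frac{2k}\gamma\cdot32k\nu\,\xi_{ih}^2=\frac14\xi_{ih}^2 .
\]
Taking $i=0,k,\dots,(\ell-1)k$ in turn, we obtain $\xi_t\ge2^{-\ell}\xi_0$ for all $t\le M$.

The vector $w=z_0+\zeta_0$ has $y_0^Tw=1$, and the computation in \eqref{tail} shows that $\|w\|_P^2\le\nu+32k\nu$. Hence
\[
\xi_0=y_0^TP^{-1}y_0\ge\frac1{33k\nu}.
\]

\medskip\noindent\emph{Step 5: the error.}
Consider the vectors $y_{ih}$ for $K-k<i\le K$. They are nonzero and mutually orthogonal by (b), have squared norm at most $p$, and are orthogonal to $\hat u$ by (a). Bessel's inequality and \eqref{red} give
\[
\|\hat x-x_\star\|_H^2\ge\frac\mu2\cdot\frac{k\,4^{-\ell}\xi_0^2}p=\frac{k\nu\xi_0}{100}\,4^{-\ell}\xi_0\ge\frac{4^{-\ell}}{3300}\|x_\star\|_H^2 .
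\]
Finally, $\ell\le5+6K_0/k_\ast$, $K_0\le60(1+U/n)$ and $32\sqrt{3300}<2000$. This proves the theorem.
\end{proof}

Let $R_\star(n,\tau,B,\varepsilon)$ be the least number of iterations with which some deterministic pseudoinverse-free method of block size $B$ guarantees $\|\hat x-x_\star\|_{A^TA}\le\varepsilon\|x_\star\|_{A^TA}$ for all $b$ and all $A$ with $n$ unit columns and $\tau(A)\le\tau$. The precise form of \eqref{law} is as follows.

\begin{corollary}\label{main}
There are absolute constants $c',C',\varepsilon_0>0$ such that, for even $n$, $\tau\ge2n$, $1\le B\le n$ and $0<\varepsilon\le\varepsilon_0$,
\[
c'\min\Big\{\frac n{\ln^2n},\ \frac\Phi{\ln^{2/3}n}\Big\}\le R_\star(n,\tau,B,\varepsilon)\le\min\{n,\ C'\Phi\},\qquad\Phi=\tau^{1/3}\Big(\frac nB\ln\frac1\varepsilon\Big)^{2/3}.
\]
\end{corollary}

\begin{proof}
The directions $e_1,\dots,e_n$ reveal $A$, so $R_\star\le n$. In the notation of Remark \ref{count}, either $N\ell\le\tau$ and $R_\star\le5\tau^{1/3}(N\ell)^{2/3}$, or this quantity exceeds $n$. This proves the upper bound.

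For the lower bound, clearly $R=R_\star\ge1$, and we may assume that $R\le c'n/\ln^2n$. For small $c'$, Theorem \ref{lower} applies with $U=RB$, and $\sqrt{R/\tau}\ln n\le1$. It gives
\[
\ln\frac1{2000\varepsilon}\le C+C\,\frac{R^{3/2}B\ln n}{n\sqrt\tau}.
\]
If $\varepsilon_0$ is small, the last term is at least $\frac12\ln(1/\varepsilon)$. Solving for $R$ proves the claim.
\end{proof}

\begin{remark}
For fixed $\varepsilon\le\varepsilon_0$ and $R\le c'n/\ln^2n$, Theorem \ref{lower} says that $U^2R$ must be at least of order $n^2\tau/\ln^2n$. When $\tau$ is of order $n$, GRCD needs $O(n)$ column updates. A deterministic pseudoinverse-free method with the same budget needs $\Omega(n/\ln^2n)$ iterations, so its average block size is $O(\ln^2n)$. The behavior observed for PGBGS in \cite{LZ} thus cannot hold for all matrices, under that rule or any other deterministic one.
\end{remark}

\section{Randomized pseudoinverse-free block Gauss-Seidel method}\label{sec5}

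The matrix in section \ref{sec4} depends on the directions of the method, and randomization prevents this. Algorithm \ref{alg2} first adds a few random columns to $\mathcal W$, which reduces $\|S\|_2$. It then runs cycles as in Algorithm \ref{alg1}, but its directions are random blocks of a running sum of residuals. In this section $A$ has $n\ge2$ unit columns.

\begin{algorithm}[htb]
\caption{The randomized orthogonalized block Gauss-Seidel method}\label{alg2}
\begin{algorithmic}
\STATE Input: $A$, $b$, $B$, $x_0$, an integer $q\ge1$, $\delta\in(0,1)$
\STATE Set $x=x_0$, $\mathcal W=\{0\}$, $L=16n\ln(n/\delta)/q$ and $\eta=1/(L+4N^2)$.
\STATE Call $\textsc{Step}(e_j)$ for $q$ independent uniform indices $j$.
\FOR{cycles $i=1,2,\dots$}
\STATE Let $\bar S$ be the current $S$. Set $g_0=s$ and $v_{-1}=0$.
\FOR{$t=0,\dots,N-1$}
\STATE Set $v_t=v_{t-1}+g_t$, and draw a uniformly random set $\mathcal J$ of $B$ indices.
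\STATE Set $d_t=\frac nB(v_t)_{\mathcal J}$, call $\textsc{Step}(d_t)$, and set $g_{t+1}=g_t-\eta\bar Sd_t$.
\ENDFOR
\STATE Call $\textsc{Step}((v_{N-1})_{\mathcal I_a})$ for $a=1,\dots,N$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The vector $\bar Sd_t$ is computed from $Hd_t$ and the stored basis, so the method satisfies Definition \ref{model}. Its ingredients have precedents. Sampled columns are used to deflate coordinate descent in \cite{LR}, momentum accelerates coordinate descent in \cite{LS}, and momentum permits larger batches for finite sums in \cite{AZ}. The inner loop is a leapfrog scheme with sparsified steps.
\end{remark}

\begin{theorem}\label{rand}
Let $\tau\ge\tau(A)$, let $\ell\ge1$ be an integer, and take $q=\lceil(\tau\ell^2\ln(n/\delta))^{1/3}\rceil$. After at most
\[
1+17\Big(\tau\ell^2\ln\frac n\delta\Big)^{1/3}+10N\ell\sqrt{\frac\tau n}
\]
iterations, Algorithm \ref{alg2} satisfies $\Ex\|x-x_\star\|_{A^TA}^2\le(4^{-\ell}+\delta)\|x_0-x_\star\|_{A^TA}^2$.
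\end{theorem}

\begin{proof}
We first show that $\|S\|_2\le L$ after the first $q$ iterations, with probability at least $1-\delta$. This is clear if $L\ge n=\tr H$. Otherwise, work on the range of $A$. Let $Y=AA^T+LI$, let $a_1,\dots,a_q$ be the sampled columns, and put
\[
X_i=q^{-1}Y^{-1/2}(na_ia_i^T+LI)Y^{-1/2}.
\]
Then $\sum_i\Ex X_i=I$ and $\|X_i\|_2\le2n/(qL)$. By Lemma \ref{chern}, with probability at least $1-\delta$,
\[
AA^T\preceq\frac{2n}q\sum_ia_ia_i^T+LI .
\]
Let $Q$ project onto the orthogonal complement of the $a_i$. Then $\|S\|_2=\|QA\|_2^2\le L$. We condition on this event. In all later iterations, $\|S\|_2\le L$ and the diagonal entries of $S$ are at most one.

Fix a cycle and condition on the past. Let $x$ and $\mathcal W$ be the iterate and the subspace at its start, and let $\tilde y$ be the component of $y$ that is $H$-orthogonal to $\mathcal W$. Then
\[
\varphi(y):=E(x+\tilde y)-E(x)=\|y\|_{\bar S}^2-2g_0^Ty .
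\]
Put $y_t=\eta(d_0+\dots+d_{t-1})$. Then $g_t=g_0-\bar Sy_t$ is the normal residual at $x+\tilde y_t$, and $g_t\perp\mathcal W$. Let $\Ex_t$ denote expectation over the choice of $d_t$. We have $\Ex_td_t=v_t$, and the covariance matrix of $d_t$ is
\[
\frac nB\cdot\frac{n-B}{n-1}\Diag(v_t)\Big(I-\frac1n\mathbf 1\mathbf 1^T\Big)\Diag(v_t)\preceq N\Diag(v_t)^2 .
\]
Therefore $\Ex_t\|d_t-v_t\|_{\bar S}^2\le N\|v_t\|_2^2$.

Define $\Psi_t=\varphi(y_t)+\eta v_{t-1}^Tv_t$, so that $\Psi_0=0$. Substituting $v_{t+1}=v_t+g_t-\eta\bar Sd_t$ and $v_{t-1}=v_t-g_t$ gives
\begin{equation}\label{leap}
\Ex_t\Psi_{t+1}=\Psi_t+\eta^2\,\Ex_t\|d_t-v_t\|_{\bar S}^2\le\Psi_t+\eta^2N\|v_t\|_2^2 .
\end{equation}
In the same way,
\begin{equation}\label{mid}
\Ex_t\,\varphi\big(y_t+\tfrac\eta2d_t\big)\le\Psi_t-\eta\|v_t\|_2^2+\tfrac14\eta^2(L+N)\|v_t\|_2^2 .
\end{equation}
Let $\Delta$ be the decrease of $E$ in the cycle. All $d_t$ are added to the subspace, so $\varphi(y_t+\frac\eta2d_t)\ge-\Delta$. Let $V=\max_{0\le t<N}\Ex\|v_t\|_2^2$. By \eqref{leap}, $\Ex\Psi_t\le\eta^2N(N-1)V$ for $t<N$. Using \eqref{mid} at a maximizing $t$, we obtain
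\begin{equation}\label{gain}
\Ex\Delta\ge\eta V\Big(1-\frac{\eta L}4-\eta N^2\Big)=\frac34\eta V\ge\frac34\eta\,\Ex\|v_{N-1}\|_2^2 .
\end{equation}

Now take $k$ consecutive cycles, with errors $E_-$ before and $E_+$ after them. The final vector $v_{N-1}$ of a cycle is orthogonal to the subspace at the start of that cycle and belongs to the subspace at its end. So the $k$ final vectors are mutually orthogonal. Their sum, divided by $kN$, is the average of all the $g_t$. It is thus the normal residual at a point of the final search space. Put $\mu=n/\tau\le\sigma_{\min}^2(A)\le1$. By \eqref{res} and \eqref{gain},
\[
\mu k^2N^2\,\Ex E_+\le\frac4{3\eta}(E_--\Ex E_+).
\]
Hence $\Ex E_+\le E_-/4$ for $k=\lceil2/(N\sqrt{\eta\mu})\rceil$. These cycles take
\[
2kN\le4\sqrt{L/\mu}+10N/\sqrt\mu
\]
iterations. Repeating this $\ell$ times and adding the first $q$ iterations gives the stated count. The error never increases, so the excluded event contributes at most $\delta E(x_0)$.
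\end{proof}

\begin{remark}
Table \ref{tab} compares the bounds when $\tau$ is of order $n$. At $B=n^{2/3}$, Algorithm \ref{alg2} has both the iteration number of conjugate gradients and the update count of GRCD, up to logarithms. By Theorem \ref{lower}, a deterministic method that matches the first needs about $n^{1/3}$ times more updates. One that matches the second needs about $n^{2/3}$ times more iterations. We do not prove a matching lower bound for randomized methods.
\end{remark}

\begin{table}[htb]\centering
\caption{Worst-case bounds for $2n\le\tau=O(n)$ and fixed accuracy, without logarithmic factors.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
Method & Iterations & Column updates\\\hline
GRCD & $n$ & $n$\\
Conjugate gradients & $n^{1/3}$ & $n^{4/3}$\\
OGBGS (optimal among deterministic methods) & $n/B^{2/3}$ & $nB^{1/3}$\\
Algorithm \ref{alg2}, $B\le n^{2/3}$ & $n/B$ & $n$\\\hline
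\end{tabular}
\end{table}

\begin{thebibliography}{99}\small

\bibitem{AZ} Z.~Allen-Zhu, \emph{Katyusha: The first direct acceleration of stochastic gradient methods}, J. Mach. Learn. Res., 18 (2018), pp.~1--51.

\bibitem{AL} O.~Axelsson and G.~Lindskog, \emph{On the rate of convergence of the preconditioned conjugate gradient method}, Numer. Math., 48 (1986), pp.~499--523.

\bibitem{BW} Z.~Z. Bai and W.~T. Wu, \emph{On greedy randomized coordinate descent methods for solving large linear least-squares problems}, Numer. Linear Algebra Appl., 26 (2019), e2237.

\bibitem{BD} T.~Blumensath and M.~E. Davies, \emph{Gradient pursuits}, IEEE Trans. Signal Process., 56 (2008), pp.~2370--2382.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, \emph{The gradient complexity of linear regression}, in COLT, 2020.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, in COLT, 2026, pp.~1737--1770.

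\bibitem{DY} M.~Derezi\'nski and J.~Yang, \emph{Solving dense linear systems faster than via preconditioning}, in STOC, 2024.

\bibitem{LS} Y.~T. Lee and A.~Sidford, \emph{Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems}, in FOCS, 2013.

\bibitem{LL} D.~Leventhal and A.~S. Lewis, \emph{Randomized methods for linear constraints: Convergence rates and conditioning}, Math. Oper. Res., 35 (2010), pp.~641--654.

\bibitem{LZ} H.~Li and Y.~Zhang, \emph{Greedy block Gauss-Seidel methods for solving large linear least squares problem}, arXiv:2004.02476, 2020.

\bibitem{LR} J.~Lok and E.~Rebrova, \emph{Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations}, arXiv:2506.09394, 2025.

\bibitem{Nec} I.~Necoara, \emph{Faster randomized block Kaczmarz algorithms}, SIAM J. Matrix Anal. Appl., 40 (2019), pp.~1425--1452.

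\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{No} Y.~Notay, \emph{Flexible conjugate gradients}, SIAM J. Sci. Comput., 22 (2000), pp.~1444--1460.

\bibitem{PTJ} Y.~Peng, Z.~Tang, and W.~Jia, \emph{Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace}, arXiv:2610.27550, 2026.

\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v c, \emph{Parallel coordinate descent methods for big data optimization}, Math. Program., 156 (2016), pp.~433--484.

\bibitem{Sa} N.~Sauer, \emph{On the density of families of sets}, J. Combin. Theory Ser. A, 13 (1972), pp.~145--147.

\bibitem{SW} D.~A. Spielman and J.~Woo, \emph{A note on preconditioning by low-stretch spanning trees}, arXiv:0903.2816, 2009.

\bibitem{SY} R.~Sun and Y.~Ye, \emph{Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version}, Math. Program., 185 (2021), pp.~487--520.

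\bibitem{Tr} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012), pp.~389--434.

\bibitem{WS} B.~Woodworth and N.~Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, in NIPS, 2016.

\end{thebibliography}
\end{document}
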